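# A 5/3 Law for the Separation of Stochastic Gradient Flows in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient flow (SGF) is a standard diffusion model of multi-pass stochastic gradient descent (SGD). Its high-dimensional theory requires a Lipschitz loss gradient, which excludes ReLU networks and the hinge and absolute losses. For such losses, we study two runs that share their data and Brownian motion and start a distance $\varepsilon$ apart per coordinate. We let the sample size and dimension grow proportionally and then send $\varepsilon\to0$. We prove that the mean squared distance between the runs is asymptotic to $C(\tau t)^{5/3}$ at small times $t$, where $\tau$ is the temperature. The constant $C$ is explicit and universal over sub-Gaussian designs. The exponent belongs to the diffusion: for the absolute loss, SGD itself has exponent $2$. It also follows that the Euler scheme does not converge strongly to SGF uniformly in the dimension. The proof rests on a sharp square-root law for the local time of a planar martingale near a discontinuity of its covariance.

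## 1 Introduction

The dynamics of gradient methods on high-dimensional random data can often be described by dynamical mean-field theory (DMFT). Celentano et al. (2021) proved such a description for gradient flow. Nishiyama and Imaizumi (2026) extended it to SGF, in which each sample carries its own Brownian motion. Fan and Wang (2026) treated SGF and SGD on every bounded time interval.

These proofs use a stability property: trajectories that start close and receive the same noise stay close, uniformly in the dimension. This follows from Grönwall's inequality when the loss gradient is Lipschitz. When the gradient jumps, two questions arise.

1. Does SGF remain stable, and if not, at what rate do coupled runs separate?
2. Is that the rate of the algorithm that SGF is meant to model?

There are reasons to expect stability. Gradient flow on a convex loss never increases distances. Moreover, the prediction for a single sample resembles a solution of the perturbed Tanaka equation, which is pathwise unique (Prokaj, 2013). In the other direction, Bassily et al. (2020) constructed nonsmooth convex problems on which SGD is unstable. Appendix A discusses further related work.

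Our contributions are as follows.

**An exact separation law.** Coupled runs separate like $\frac35q_*(\tau t)^{5/3}$ in mean square, with an explicit $q_*>0$ (Theorem 3.1). This holds for every $\tau>0$, even for convex losses.

**Consequences for approximation.** No map that depends stably on the initialization approximates the trajectory (Corollary 3.2). In particular, the discretization estimate behind the existing DMFT proofs fails for kinked losses. For the absolute loss, SGF overstates the squared separation of SGD by a factor of order $t^{-1/3}$ (Proposition 4.1).

**Proof technique.** We reduce the problem to a planar martingale without discretizing time. Noise of size $\kappa$ between its coordinates produces local time of order $\sqrt\kappa$ on the diagonal, and we find the constant (Proposition C.4).

*Table 1: Mean squared separation at small $t$ caused by a vanishing perturbation.*

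| Dynamics | Loss | Separation |
|---|---|---|
| SGF | Lipschitz gradient | $0$ |
| Gradient flow | convex | $0$ |
| SGD, worst case (Bassily et al., 2020) | convex, Lipschitz | $O(t)$ |
| SGD, Gaussian data (Proposition 4.1) | absolute | $\asymp t^2$ |
| **SGF (Theorem 3.1)** | kinked | $\sim\frac35q_*(\tau t)^{5/3}$ |

**Notation.** We write $\varphi_s$ for the $N(0,s)$ density and $\varphi=\varphi_1$. The symbols $\odot$, $\preceq$ and $\mathbb I$ denote the entrywise product, the semidefinite order and indicators. We put $a:b=\operatorname{tr}(ab)$. Positive constants $c,C$ may change from line to line. They may depend on the model and on $\tau$, but never on $n$, $\varepsilon$ or the small parameter $\kappa$.

## 2 Setup

**Stochastic gradient flow.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let the labels $z_i$ lie in a closed set $\mathcal Z\subset\mathbb R$. Fix $m\in\mathbb N$ and $\tau>0$, and put $\delta=n/d$. We study the SGF of Nishiyama and Imaizumi (2026), without a regularizer, for $\theta^t\in\mathbb R^{d\times m}$:

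$$
d\theta^t=-\frac1\delta X^\top\ell(r^t;z)\,dt+\sqrt{\frac\tau\delta}\sum_{i=1}^nx_i\,\ell(r_i^t;z_i)^\top dB_i^t,\qquad r^t=X\theta^t.\tag{1}
$$

Here $\ell:\mathbb R^m\times\mathcal Z\to\mathbb R^m$ acts row by row.

**Coupled runs.** Let $\theta^0$ and $\Xi$ be independent standard Gaussian matrices, independent of $(X,z)$. A second run $\tilde\theta$ solves (1) with the same $X,z,B$, starting from

$$\tilde\theta^0=\sqrt{1-\varepsilon^2}\,\theta^0+\varepsilon\,\Xi .$$

We measure the separation of column $k$ by

$$\Delta_k(t)=\frac1d\big\|\theta^t_{\cdot k}-\tilde\theta^t_{\cdot k}\big\|_2^2.$$

**Assumptions.**

**Assumption 2.1 (Data).** The entries of $X$ are independent and centered, with variance $1/d$ and sub-Gaussian norm at most $C/\sqrt d$. The ratio $n/d$ has a limit in $(0,\infty)$, also denoted $\delta$. The empirical law of the labels converges weakly, in probability, to a deterministic law $\mathsf P(z)$. The labels may depend on $X$.

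**Assumption 2.2 (Kinked loss).** For each $k\le m$,

$$
\ell_k(r;z)=\begin{cases}\ell_k^+(r;z),&r_k>r_k^\circ(z),\\ \ell_k^-(r;z),&r_k\le r_k^\circ(z).\end{cases}
$$

The function $r_k^\circ$ is continuous. The functions $\ell_k^\pm$ are bounded, continuous, and Lipschitz in $r$ uniformly in $z$. The jump $J$ defined in (2) below is not almost surely zero.

**Solutions.** Existence for SDEs with discontinuous coefficients is delicate, so we allow $\ell$ in (1) to be replaced by uniformly bounded measurable functions $\ell^{(n)}$. We require only that

$$\ell_k^{(n)}=\ell_k\quad\text{on }\{|r_k-r_k^\circ(z)|>w_n\},\qquad w_n\to0 .$$

Lipschitz interpolation gives unique strong solutions. Theorem 3.1 holds for every such choice, including $\ell^{(n)}=\ell$, and for every adapted pair of solutions.

## 3 Main Result

**The constant.** Fix $k$. Let $r^0\sim N(0,I_m)$ and $z\sim\mathsf P(z)$ be independent. Let $r^{[k]}$ be $r^0$ with its $k$th entry replaced by $r_k^\circ(z)$. Define

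$$
l_\pm=\ell_k^\pm(r^{[k]};z),\qquad J=l_+-l_-,\qquad A=\mathbb E\,\ell_k(r^0;z)^2.\tag{2}
$$

Assumption 2.2 implies $A>0$. Put

$$
\Theta=\int_0^1\frac{J^2\,d\lambda}{\delta A+(l_-+\lambda J)^2},\qquad
\frac1{\mathsf s}=\frac1{\sqrt{A+l_+^2/\delta}}+\frac1{\sqrt{A+l_-^2/\delta}},
$$

$$
\chi=\mathbb E\Big[\varphi(r_k^\circ(z))\,J^2\sqrt{\Theta\,\mathsf s}\Big],\qquad
q_*=\Big(\frac\chi\pi\,\mathrm{Beta}\big(\tfrac76,\tfrac12\big)\Big)^{4/3}.\tag{3}
$$

**Main results.**

**Theorem 3.1 (The 5/3 law).** *Suppose Assumptions 2.1 and 2.2 hold, and fix $k\le m$.*

*(a) For every $\zeta>0$ there is $t_\zeta>0$ such that, whenever $0<\varepsilon\le t\le t_\zeta$,*

$$
\lim_{n,d\to\infty}\mathbb P\left(\left|\frac{\Delta_k(t)}{\frac35\,q_*\,(\tau t)^{5/3}}-1\right|\le\zeta\right)=1.
$$

*(b) For every $t>0$ there is $c_t>0$ such that $\mathbb P(\Delta_k(t)\ge c_t)\to1$ for all sufficiently small $\varepsilon>0$.*

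Consider maps $\Psi_n$ of the initialization, which may also depend on $(X,z,B)$. Call them *stable* if $d^{-1}\|\Psi_n(\theta^0)-\Psi_n(\tilde\theta^0)\|_F^2\to0$ in probability as first $n\to\infty$ and then $\varepsilon\to0$.

**Corollary 3.2 (No stable approximation).** *Suppose in addition that each $\ell^{(n)}$ is Lipschitz in $r$. For every $t>0$ and all stable maps $\Psi_n$,*

$$\liminf_{n,d\to\infty}\frac1d\,\mathbb E\|\theta^t-\Psi_n(\theta^0)\|_F^2\ge c_t/4 .$$

*The Euler–Maruyama scheme with any fixed step $\gamma>0$ is stable.*

For smooth losses, the corresponding Euler error is $O(\gamma)$ (Nishiyama and Imaizumi, 2026, Lemma D.1).

**Origin of the exponent.** Let $q(t)$ be the mean squared difference between the two runs' values of $\ell_k$, so that $\Delta_k'\approx\tau q$. The main contribution to $q$ comes from samples whose two predictions straddle the kink. Together, these samples inject noise of size $\kappa=\sqrt{\tau q}$ into the gap between the predictions of every other sample.

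If this were the only effect, the straddling probability would be of order $\kappa\sqrt t$, giving $\Delta_k\asymp t^2$. However, while a sample straddles the kink, its own Brownian motion acts on its gap with strength of order one. We show that this raises the straddling probability to order $\sqrt{\kappa t}$. To leading order,

$$q(t)=\frac{\chi\sqrt\tau}{\pi}\int_0^t\frac{q(s)^{1/4}}{\sqrt{t-s}}\,ds .$$

This equation has the solutions $q=0$ and $q=q_*(\tau t)^{2/3}$. The limit $\varepsilon\downarrow0$ selects the second.

**Proof sketch.**

1. The entrywise square of the Gram matrix is close to the identity plus a rank-one matrix. This identifies the limiting quadratic variation of the predictions (Appendix B).
2. An explicit function, homogeneous of degree $1+O(\sqrt\kappa)$, converts the local time of the gap into local time at the kink (Appendix C).
3. The drift is removed at entropy cost $O(t)$, which is negligible against $t^{2/3}$. A comparison argument then selects the nonzero solution (Appendix D).

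## 4 Applications and Special Cases

### 4.1 Absolute and Hinge Losses

For the loss $|r-z|$ we have $m=1$, $r^\circ(z)=z$ and $\ell^\pm=\pm1$. Then

$$\chi=4\,\mathbb E[\varphi(z)]\left(\frac{2\sqrt{1+\delta}}{\delta}\arctan\frac1{\sqrt\delta}\right)^{1/2}.$$

For the hinge loss with $z\in\{\pm1\}$, we have $r^\circ(z)=z$ and $\ell^\pm=(\pm1-z)/2$. Here $q_*$ depends only on $\delta$, however the labels were generated.

### 4.2 Two-Layer ReLU Networks

Let $f(r)=\sum_ka_k\max(r_k,0)$ with fixed nonzero outer weights, and use the logistic loss with $z\in\{\pm1\}$. Assumption 2.2 holds with

$$r_k^\circ=0,\qquad\ell_k^-=0,\qquad\ell_k^+=-\frac{za_k}{1+e^{zf(r)}}.$$

Thus every neuron obeys the 5/3 law.

### 4.3 Infinite Data Limit and SGD

Formula (3) gives $q_*\asymp\delta^{-2/3}$ as $\delta\to\infty$, so the coefficient vanishes in the online limit. At finite $\delta$, every sample acts on SGF at every instant, whereas SGD reuses few samples at small times. The following elementary comparison shows that this changes the exponent.

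**Proposition 4.1.** *Take the absolute loss, $x_i\sim N(0,I_d/d)$ and $z_i=x_i^\top\theta^*+\epsilon_i$, with deterministic $\|\theta^*\|^2=d$ and independent $\epsilon_i\sim N(0,1)$. Run SGD with batch size one and learning rate $\tau$ from $\theta^0$ and $\tilde\theta^0$, using the same independent uniform indices. Let $\hat\Delta(t)$ be the mean squared distance after $\lfloor td/\tau\rfloor$ steps. There are $c,C,t_1>0$ such that, for $0<\varepsilon\le t\le t_1$,*

$$\mathbb P\big(ct^2\le\hat\Delta(t)\le Ct^2\big)\to1.$$

Corollary 3.2 and Proposition 4.1 are proved in Appendix E.

## 5 Discussion

For kinked losses, high-dimensional SGF is discontinuous in its initialization, and Theorem 3.1 gives the exact size of the discontinuity at small times. Our results concern coupled trajectories. They do not rule out a DMFT description of the law of a single run, but they show that strong Euler approximation cannot prove one. We have not determined how quickly $\varepsilon$ may vanish with $d$, or the exact separation at times of order one.

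## References

- K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. I. Shamir. Reproducibility in optimization: theoretical framework and limits. *NeurIPS*, 2022.
- S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Ann. Appl. Probab.* 26, 2016.
- R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.
- D. Bernard, K. Gawędzki and A. Kupiainen. Slow modes in passive advection. *J. Stat. Phys.* 90, 1998.
- M. Celentano, C. Cheng and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.
- Z. Fan and L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
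- H.-L. Ngo and D. Taguchi. Strong convergence for the Euler–Maruyama approximation of stochastic differential equations with discontinuous coefficients. *Statist. Probab. Lett.* 125, 2017.
- S. Nishiyama and M. Imaizumi. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320, 2026.
- V. Prokaj. The solution of the perturbed Tanaka-equation is pathwise unique. *Ann. Probab.* 41, 2013.
- D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
- G. I. Shamir, D. Lin and L. Coviello. Smooth activations and reproducibility in deep networks. arXiv:2010.09931, 2020.
- C. Summers and M. J. Dinneen. Nondeterminism and instability in neural network optimization. *ICML*, 2021.
- A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, 1991.
- S. R. S. Varadhan and R. J. Williams. Brownian motion in a wedge with oblique reflection. *Comm. Pure Appl. Math.* 38, 1985.
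- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A Related Works

**Stability of training.** Hardt et al. (2016) proved stability bounds for SGD on smooth losses. For nonsmooth convex losses, Bassily et al. (2020) found a sharp worst-case term $\eta\sqrt j$ in the distance after $j$ steps of size $\eta$. In our scaling, this is a squared separation of order $t$. Ahn et al. (2022) studied worst-case reproducibility. Sensitivity to tiny perturbations was observed by Summers and Dinneen (2021), and Shamir et al. (2020) linked irreproducibility to the ReLU kink.

**Discontinuous diffusions.** For the absolute loss, the martingale of Appendix C with $\kappa=0$ is a pair of solutions of the equation studied by Prokaj (2013). For scalar SDEs with discontinuous diffusion coefficient, Ngo and Taguchi (2017) proved a logarithmic Euler rate, shown to be sharp in arXiv:2612.20184. Separation that survives a vanishing perturbation is called spontaneous stochasticity in turbulence (Bernard et al., 1998).

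**Methods.** Appendix B uses the martingale method for empirical measures (Sznitman, 1991). Homogeneous harmonic functions are a classical tool for diffusions in wedges (Varadhan and Williams, 1985). Self-similar barriers for small-ball estimates appear in Armstrong and Zeitouni (2016). We use the Tanaka and occupation formulas, Girsanov's theorem, Skorokhod's lemma and the Burkholder–Davis–Gundy (BDG) inequality as in Revuz and Yor (1999).

## Appendix B The Effective Process

Put $G=XX^\top$. Standard sub-Gaussian estimates (Vershynin, 2018, Theorems 3.1.1 and 4.4.5) give $\max_i|G_{ii}-1|\to0$ in probability, and $\|X\|_2\le C$ with probability tending to one. We work on the latter event.

**Lemma B.1.** $\|G\odot G-I_n-d^{-1}\mathbf 1\mathbf 1^\top\|_2\to0$ *in probability.*

*Proof.* Let $U_i=x_ix_i^\top-I_d/d$. Set $H_{ii}=0$ and, for $i\ne j$,

$$H_{ij}=\operatorname{tr}(U_iU_j)=G_{ij}^2-(G_{ii}+G_{jj}-1)/d.$$

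The matrix in the statement differs from $H$ by $o(1)$ on the diagonal and $o(1/d)$ off it, uniformly. It therefore suffices to show $\mathbb E\operatorname{tr}H^4\to0$.

Since $\mathbb EH_{ij}^4\le Cd^{-4}$, terms with a repeated index contribute $O(1/d)$. For distinct $i,j,l$,

$$
\mathbb E[H_{il}H_{lj}\mid x_i,x_j]=\frac{2H_{ij}}{d^2}+\sum_{a=1}^d\Big(\mathbb Ex_{la}^4-\frac3{d^2}\Big)\Big(x_{ia}^2-\frac1d\Big)\Big(x_{ja}^2-\frac1d\Big).
$$

This has second moment $O(d^{-6})$. By conditional independence and Cauchy–Schwarz, terms with four distinct indices contribute $O(d^{-2})$. ∎

Fix $k$ and write

$$q_n(t)=\frac1n\sum_i\big(\ell_k^{(n)}(r_i^t;z_i)-\ell_k^{(n)}(\tilde r_i^t;z_i)\big)^2.$$

**Lemma B.2.** *For $\zeta\in(0,1)$ there is $C_\zeta$ such that, for fixed $s\le t$ and up to errors that vanish in probability,*

$$
e^{-C_\zeta(t-s)}\Big(\Delta_k(s)+(1-\zeta)\tau\int_s^tq_n\Big)\le\Delta_k(t)\le e^{C_\zeta(t-s)}\Big(\Delta_k(s)+(1+\zeta)\tau\int_s^tq_n\Big).
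$$

*Proof.* By Itô's formula, the drift of $\Delta_k$ is

$$(1+o(1))\tau q_n-\frac2n\sum_i(r_{ik}-\tilde r_{ik})\big(\ell_k^{(n)}(r_i;z_i)-\ell_k^{(n)}(\tilde r_i;z_i)\big).$$

The second term has absolute value at most $C\sqrt{\Delta_kq_n}\le\zeta\tau q_n+C_\zeta\Delta_k$. The martingale part has bracket density at most $C\Delta_k/d$, so it vanishes uniformly on bounded intervals. Apply Grönwall's inequality. ∎

An *effective process* with perturbation $\varepsilon$ is a continuous semimartingale

$$\mathsf r^t=(r^t,\tilde r^t)=\mathsf r^0+\int_0^t\mathsf b^s\,ds+\mathsf M^t\in\mathbb R^{2m},\qquad t\le t_0,$$

together with a label $z$ known at time zero, with two properties.

- We have $\tilde r^0=\sqrt{1-\varepsilon^2}\,r^0+\varepsilon N$, where $z\sim\mathsf P(z)$ and $r^0,N\sim N(0,I_m)$ are independent.
- With $\mathsf l^t=(\ell(r^t;z),\ell(\tilde r^t;z))$ and $\Sigma(t)=\mathbb E[\mathsf l^t\mathsf l^{t\top}]$, for almost every $t$,

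$$
\frac{d\langle\mathsf M\rangle_t}{dt}=\tau\Sigma(t)+\frac\tau\delta\,\mathsf l^t\mathsf l^{t\top},\qquad\mathbb E[\mathsf b^t\mathsf b^{t\top}]\preceq C_0\Sigma(t).\tag{4}
$$

We put $q(t)=\mathbb E(\ell_k(r^t;z)-\ell_k(\tilde r^t;z))^2$. All later estimates are uniform over effective processes, so uniqueness is not needed.

**Lemma B.3.** *There are $t_0,C_0>0$, independent of $\varepsilon$, with the following property. For $t\le t_0$, every subsequential limit in law of $\int_0^tq_n$ is concentrated on values of $\int_0^tq$ attained by effective processes.*

*Proof.* Define $\mathsf r_i$ and $\mathsf l_i$ for sample $i$, using $\ell^{(n)}$, and let $\Sigma_n=n^{-1}\sum_i\mathsf l_i\mathsf l_i^\top$. Then $d\mathsf r_i=\mathsf b_i\,dt+d\mathsf M_i$, where

$$\mathsf b_i=-\frac1\delta\sum_jG_{ij}\mathsf l_j,\qquad d\mathsf M_i=\sqrt{\frac\tau\delta}\sum_jG_{ij}\mathsf l_j\,dB_j.$$

The $\mathsf l_j$ are bounded. Lemma B.1 and $\|G\|_2\le C$ therefore give, uniformly in time,

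$$
\frac1n\sum_i\Big\|\frac{d\langle\mathsf M_i\rangle}{dt}-\tau\Sigma_n-\frac\tau\delta\mathsf l_i\mathsf l_i^\top\Big\|_F^2\to0,\qquad\frac1n\sum_i\mathsf b_i\mathsf b_i^\top\preceq C_0\Sigma_n.\tag{5}
$$

No independence between $X$ and the $\mathsf l_j$ is used here.

Let $\mu_n$ be the empirical law of $(z_i,\mathsf r_i^0,\int_0^\cdot\mathsf b_i,\mathsf M_i,\langle\mathsf M_i\rangle)$, with paths on $[0,1]$. The brackets are uniformly Lipschitz because $\sum_jG_{ij}^2\le C$, and the drifts are bounded in mean square. Hence $(\mu_n)$ is tight. Passing to a subsequence and a Skorokhod representation, assume that $\mu_n\to\mu$ almost surely and that the time integral of the first expression in (5) tends to zero almost surely.

*Initial law.* Given $(X,z)$, the initial predictions are Gaussian, with $G_{ii}\to1$ and $n^{-2}\sum_{ij}|G_{ij}|\to0$. A second-moment computation gives the required initial law.

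*Martingale property.* Let $f_i$ be a bounded continuous functional of the $i$th path up to time $s$. The averages of

$$f_i(\mathsf M_i^t-\mathsf M_i^s)\qquad\text{and}\qquad f_i\big[\mathsf M_i\mathsf M_i^\top-\langle\mathsf M_i\rangle\big]_s^t$$

are stochastic integrals with variance $O(1/n)$, since $\|G\|_2\le C$. Uniform fourth moments allow passage to the limit. Using a countable determining class, we see that for almost every $\mu$ the coordinate $\mathsf M$ is a martingale whose bracket is the last coordinate.

*Time spent at kinks.* Under $\mu$ we have $\mathbb E\sup_{s\le t}|\mathsf r^s-\mathsf r^0|^2\le Ct$. Since $A>0$, there are deterministic $t_0,c>0$ such that the open event

$$\{|r_k^t-r_k^\circ(z)|>c\ \text{ and }\ |\ell_k(r^t;z)|>c\ \text{ for all }t\le t_0\}$$

has probability greater than $c$. The same holds for every $k$ and for $\tilde r$. Thus the diagonal entries of $\Sigma_n$ are eventually at least $c^3$ on $[0,t_0]$. By (5), each coordinate under $\mu$ has bracket density at least $\tau c^3$. By the occupation formula, it spends zero time at its kink.

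*Identification.* The continuous mapping theorem now applies to $\int_s^t\mathsf l\,\mathsf l^\top$, including the modifications $\ell^{(n)}$. This gives $\int q_n\to\int q$ and the first relation in (4). The second follows from (5) and the lower semicontinuity of $\int_s^t(v^\top\mathsf b)^2$, for each vector $v$, under uniform convergence of $\int_0^\cdot\mathsf b$. ∎

## Appendix C A Pair of Martingales Near a Kink

Fix $\alpha>0$ and let $\beta_\pm$ range over a bounded set. Put $\beta(y)=\beta_+$ for $y>0$ and $\beta(y)=\beta_-$ otherwise. For $(y,\tilde y)\in\mathbb R^2$, write

$$g=y-\tilde y,\qquad u=(y+\tilde y)/2.$$

We call $\{y\tilde y<0\}$ the *wedge* and $\{y\tilde y>0\}$ the *exterior*.

A *$\kappa$-pair* is a continuous martingale $(y_s,\tilde y_s)_{s\le1}$ that starts at a deterministic point and is constant after a stopping time $\varsigma\le1$. Its bracket density $a_s$ must satisfy, for almost every $s<\varsigma$,

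$$
\big\|a_s-\alpha\mathbf 1\mathbf 1^\top-(\beta(y_s),\beta(\tilde y_s))^{\otimes2}\big\|_2\le\kappa^{7/6},\qquad a_s^{gg}\le\kappa^2\ \text{ in the exterior}.\tag{6}
$$

Here $a^{gg}=d\langle g\rangle/ds$, and similarly for other coordinates. Throughout, $\kappa$ is sufficiently small, and conditions on $a_s$ apply only before $\varsigma$. Let $L$ be the local time of $g$ at zero, so that $|g|-L$ is a martingale.

Define

$$
\sigma_\pm^2=\alpha+\beta_\pm^2,\qquad\sigma_*=\frac{\sigma_+\sigma_-}{\sigma_++\sigma_-},\qquad\xi(y)=\frac{y^+}{\sigma_+}+\frac{y^-}{\sigma_-},\qquad b=(\beta_+-\beta_-)^2,
$$

$$
Q(\lambda)=\alpha+\big((\tfrac12-\lambda)\beta_++(\tfrac12+\lambda)\beta_-\big)^2,\qquad\Theta=b\int_{-1/2}^{1/2}\frac{d\lambda}{Q(\lambda)},\qquad K=\sqrt{\frac{2\Theta\sigma_*}\pi}.
$$

Before $\varsigma$, each coordinate has bracket density in $[\alpha/2,C]$. Its expected local times are bounded uniformly in the level. By the occupation formula, the pair spends zero time on the axes before $\varsigma$, and

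$$\mathbb E\int_0^\varsigma|y_s|^{\nu-1}ds\le C/\nu\qquad(0<\nu\le1).\tag{7}$$

The same bound holds conditionally from any stopping time.

### C.1 The Corrector

**Lemma C.1.** *Fix $\hat b>0$ and $\omega\in(0,1]$. Define $\hat\Theta,\hat K$ by replacing $b$ with $\hat b$. There is a function $D=D_\kappa$ on $\mathbb R^2$ with*

$$
\big|D-\hat K\sqrt{\omega\kappa}\,\xi(y)\big|\le C\sqrt\kappa\,\big(|g|^{1/2}+\kappa^{1/4}\big)(1+|y|+|\tilde y|)^2\tag{8}
$$

*such that the following holds for every $\kappa$-pair and all stopping times $S\le S'\le1$, where $D_s=D(y_s,\tilde y_s)$.*

*(a) If $\hat b>b$ and $a^{gg}\le\omega^2\kappa^2$ in the exterior during $[S,S']$, then*

$$\mathbb E[L_{S'}-L_S\mid\mathcal F_S]\le\mathbb E[D_{S'}-D_S\mid\mathcal F_S]+C\kappa^{2/3}.$$

*(b) If $\hat b<b$ and $a^{gg}\ge\omega^2\kappa^2$ in the exterior during $[S,S']$, then the reverse inequality holds with $-C\kappa^{2/3}$.*

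*The constants and the required smallness of $\kappa$ may depend on $\omega$, $\hat b$ and $|\hat b-b|$.*

*Proof.* Put $\hat\kappa=\omega\kappa$ and $\nu=\big(2\hat\kappa/(\pi\hat\Theta\sigma_*)\big)^{1/2}$. Then $\nu\asymp\sqrt\kappa$ and

$$\frac{2\hat\kappa}{\pi\nu}=\nu\hat\Theta\sigma_*=\hat K\sqrt{\hat\kappa}.\tag{9}$$

*Construction.* Choose $\psi\in C^1(\mathbb R)$ with $\psi''=-\hat b/Q$ on $(-\frac12,\frac12)$ and

$$\psi(\lambda)=\psi_\pm-\hat\Theta\sigma_*\,\xi(\lambda)\qquad\text{for }\pm\lambda\ge\tfrac12,$$

where $\psi_-=0$ and $\psi_+$ is a constant. This is possible because both prescriptions give a total change of slope equal to $-\hat\Theta$.

On the exterior sector $\pm u\ge|g|/2$, define

$$F=-\frac{1+\nu\psi_\pm}{\sin(\pi\nu/2)}\operatorname{Re}Z^{1+\nu},\qquad Z=\hat\kappa\,\xi(u)+\mathrm ig.$$

Let $\lambda=u/|g|$. For $\frac12\le|\lambda|\le1$, Taylor expansion and (9) give

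$$
\frac F{|g|^{1+\nu}}=(1+\nu\psi_\pm)\Big(1-(1+\nu)\cot\frac{\pi\nu}2\,\hat\kappa\xi(\lambda)+O(\kappa^2/\nu)\Big)=1+\nu\psi(\lambda)+O(\nu^2).
$$

The last error is $O(\nu^2)$ in $C^1$ as a function of $\lambda$. In the wedge, where $|\lambda|<\frac12$, define

$$F=|g|^{1+\nu}\big(1+\nu\psi(\lambda)+P(\lambda)\big).$$

Here $P$ is the cubic that matches values and first derivatives at $\lambda=\pm\frac12$, so its coefficients are $O(\nu^2)$. Then $F\in C^1(\mathbb R^2)$ is homogeneous of degree $1+\nu$. Set $D=|g|-F$.

*The generator in the wedge.* Differentiation gives

$$\nabla^2F=\nu|g|^{\nu-1}\Big((\nabla g)^{\otimes2}+\psi''(\lambda)(\nabla u-\lambda\nabla|g|)^{\otimes2}+O(\nu)\Big).$$

By (6), the variances in the two displayed directions are $b$ and $Q(\lambda)$, up to $O(\kappa^{7/6})$. Hence

$$a:\nabla^2F=\nu|g|^{\nu-1}\big(b-\hat b+O(\nu)\big).$$

This is negative in case (a) and positive in case (b).

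*The generator in the exterior.* Here $F_{gg}$ is a bounded positive multiple of $\operatorname{Re}Z^{\nu-1}$, which is nonnegative because $\operatorname{Re}Z>0$. Moreover,

$$F_{uu}=-\frac{\hat\kappa^2}{\sigma_\pm^2}F_{gg},\qquad|F_{ug}|\le C\kappa|Z|^{\nu-1},\qquad|Z|\ge c\kappa|y|.$$

By (6), $a^{uu}=\sigma_\pm^2+O(\kappa^{7/6})$ and $a^{ug}=O(\kappa^{7/6})$. Therefore

$$a:\nabla^2F=(a^{gg}-\hat\kappa^2)F_{gg}+O\big(\kappa^{7/6}|y|^{\nu-1}\big).$$

By (7), the expected time integral of the error is $O(\kappa^{2/3})$.

*Itô's formula.* The Hessians of the mollifications of $F$ converge off the axes. They are bounded by $C_\kappa|(y,\tilde y)|^{\nu-1}\le C_\kappa|y|^{\nu-1}$. Thus (7) and dominated convergence justify Itô's formula for $F$. Subtracting it from Tanaka's formula for $|g|$ proves (a) and (b).

*Proof of (8).* Write $R=1+|y|+|\tilde y|$. In the wedge, $|y|\le|g|$, and both $|D|$ and $\sqrt\kappa\,\xi(y)$ are at most $C\nu(|g|^{1/2}+g^2)$.

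In the exterior, let $\phi=|\arg Z|$. Then

$$
F=(1+\nu\psi_\pm)|Z|^\nu\left(|g|\frac{\sin\nu\phi}{\sin(\pi\nu/2)}-\hat\kappa\xi(u)\frac{\cos\nu\phi}{\sin(\pi\nu/2)}\right).
$$

Since $|g|(\pi/2-\phi)\le\hat\kappa\xi(u)$, the last factor equals $|g|-\hat K\sqrt{\hat\kappa}\,\xi(u)+O(\kappa R)$. Next, we have

$$\big||Z|^\nu-1\big|\le\nu\max\big(\log(1/|Z|),|Z|\big),\qquad|Z|\ge\max(|g|,\hat\kappa\xi(u)).$$

These give

$$|g|\,\big||Z|^\nu-1\big|\le C\nu|g|^{1/2}R^2,\qquad\xi(u)\big||Z|^\nu-1\big|\le C\nu\log(1/\kappa)R^2.$$

Together with $|\xi(u)-\xi(y)|\le C|g|$, this proves (8). ∎

**Lemma C.2.** *For every $\kappa$-pair, stopping time $S\le1$ and $h\in(0,1]$,*

$$\mathbb E[L_{(S+h)\wedge1}-L_S\mid\mathcal F_S]\le C\sqrt{\kappa h}.$$

*Consequently, $\mathbb EL_1^2\le C\kappa$.*

*Proof.* Condition (6) is preserved by conditioning and Brownian scaling, so take $S=0$ and $h=1$. Let $S_0$ be the first zero of $g$, and let $S_1\ge S_0$ be the first subsequent zero of $y\tilde y$, both capped at $1$.

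We have $L_{S_0}=0$. On $[S_0,S_1)$ the pair is in the exterior, so $\mathbb EL_{S_1}\le\mathbb E|g_{S_1}-g_{S_0}|\le\kappa$. On $\{S_1<1\}$ we have $|y_{S_1}|+|\tilde y_{S_1}|=|g_{S_1}-g_{S_0}|$. By BDG, all moments of $\mathbb I(S_1<1)\sup_{s\ge S_1}(|y_s|+|\tilde y_s|)$ are therefore bounded, whatever the starting point. Lemma C.1(a) on $[S_1,1]$, with $\omega=1$ and $\hat b=b+1$, gives $\mathbb E(L_1-L_{S_1})\le C\sqrt\kappa$.

Finally, $\mathbb EL_1^2=2\,\mathbb E\int_0^1\mathbb E[L_1-L_s\mid\mathcal F_s]\,dL_s\le C\kappa$. ∎

### C.2 The Straddling Probability

For $s<1$, define

$$v(s,y)=\frac{2\varphi_{1-s}(\xi(y))}{\sigma_++\sigma_-},\qquad V(s,y)=\int_{-\infty}^yv(s,x)\,dx,$$

and put $V(1,y)=\mathbb I(y>0)$. Each $v(s,\cdot)$ is a probability density. For a $\kappa$-pair, set

$$
\Pi=\mathbb E|V(\varsigma,y_\varsigma)-V(\varsigma,\tilde y_\varsigma)|,\qquad\Pi_0=|V(0,y_0)-V(0,\tilde y_0)|,\qquad\mathcal I=\mathbb E\int_0^1v(s,y_s)\,dL_s.
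$$

If $\varsigma=1$, then $\Pi$ is the probability that the pair ends on opposite sides of zero.

**Lemma C.3.** *There is $\iota>0$ such that, for all $\kappa$-pairs and $h\in(0,1]$,*

$$|\Pi-\Pi_0-\mathcal I|\le C\kappa^{7/6}\big(e^{-cy_0^2}+e^{-c\tilde y_0^2}\big),\tag{10}$$

$$\mathbb E\int_{1-h}^1v(s,y_s)\,dL_s\le C\sqrt\kappa\,h^\iota e^{-cy_0^2}.\tag{11}$$

*Proof.* Fix $\bar a\ge2\max\sigma_\pm^2$, put $\iota=\alpha/(4\bar a)$, and let

$$\Gamma(s,y)=(1-s)^{-\iota}\exp\Big(-\frac{y^2}{2\bar a(1-s)}\Big).$$

Differentiation shows that $\Gamma_s+\frac a2\Gamma_{yy}\le0$ for all $a\in[\alpha/2,\bar a]$. Hence $\Gamma(s\wedge\varsigma,y_s)$ is a supermartingale. The same argument with horizon $1+h$ gives $\mathbb P(\varsigma=1,y_1=0)\le h^\iota$, so this probability is zero. Both statements also hold for $\tilde y$.

For $s<1$, the function $v$ has a locally Lipschitz gradient and $v_y(s,0)=0$. Thus $V\in C^{1,2}$, and

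$$V_s+\tfrac12\big(\alpha+\beta(y)^2\big)V_{yy}=0,\qquad|V_{yy}|\le C(1-s)^{\iota-1}\Gamma.$$

Let $H_s=V(s,y_s)-V(s,\tilde y_s)$, stopped at $\varsigma$. By (6), the expected total variation of its drift is bounded by the right side of (10).

Write $H=g\bar v$, where $\bar v=\int_0^1v(s,\tilde y_s+\lambda g_s)\,d\lambda$. This is a $C^{1,1}$ function of a semimartingale, hence a semimartingale. The product rule for $|g|\bar v$ gives

$$d|H|=\operatorname{sgn}(g)\,dH+v(s,y_s)\,dL_s.$$

Taking expectations and letting $s\uparrow1$ proves (10).

For (11), let $v^*$ be the supremum of $v(s,y_s)$ over $[1-h,1-h/2]\cap[0,\varsigma]$, or zero if this set is empty. Apply Lemma C.2 at the first time in this interval that $v$ exceeds a given level, and integrate over levels. This gives

$$\mathbb E\int_{1-h}^{1-h/2}v\,dL\le C\sqrt{\kappa h}\;\mathbb Ev^*.$$

Let $\Gamma^*$ be the supremum of the supermartingale. Then $v^*\le Ch^{-1/2}\min(1,h^\iota\Gamma^*)^2$ and $\mathbb P(\Gamma^*>x)\le\Gamma(0,y_0)/x$. Hence $\mathbb Ev^*\le Ch^{\iota-1/2}\Gamma(0,y_0)$. Summing over dyadic intervals proves (11). ∎

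**Proposition C.4 (Square-root law).** *Fix $\alpha,\beta_\pm,y_0$ and a continuous function $\omega:[0,1]\to[0,1]$. Consider a sequence of $\kappa$-pairs with $\kappa\to0$, $\tilde y_0\to y_0$ and $\mathbb P(\varsigma<1)\to0$. Put*

$$\mathcal I_\omega(y_0)=K\int_0^1\sqrt{\omega(s)}\;v(s,0)\,\varphi_s(\xi(y_0))\,ds.$$

*If $a_s^{gg}\le\kappa^2\omega(s)^2$ in the exterior, then $\limsup\mathcal I/\sqrt\kappa\le\mathcal I_\omega(y_0)$. If $a_s^{gg}\ge\kappa^2\omega(s)^2$ there, then $\liminf\mathcal I/\sqrt\kappa\ge\mathcal I_\omega(y_0)$. Moreover,*

$$\int_{\mathbb R}\mathcal I_\omega(y_0)\,dy_0=K\int_0^1\sqrt{\frac{\omega(s)}{2\pi(1-s)}}\,ds.\tag{12}$$

*Proof.* By Tanaka's formula, $\xi(y_s)$ is the Skorokhod reflection of a martingale with bracket $s\wedge\varsigma+o(1)$. It therefore converges in law to a reflected Brownian motion started at $\xi(y_0)$. The regulator $\Lambda$ of the limit satisfies $d\,\mathbb E\Lambda_s=\varphi_s(\xi(y_0))\,ds$. Also, $\mathbb E|g_s|\le|g_0|+C\sqrt\kappa\to0$ by Lemma C.2.

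By (11), it suffices to treat the integral over $[0,1-h]$, where $v$ is bounded and Lipschitz. Take a partition $(s_l)$ and replace $v(s,y_s)$ on each cell by $v_l=v(s_l,y_{s_l})$. Since $\mathbb EL_1^2\le C\kappa$, Cauchy–Schwarz and BDG show that the resulting error, divided by $\sqrt\kappa$, tends to zero with the mesh uniformly in $\kappa$.

For the upper bound we may assume $\omega>0$. Apply Lemma C.1(a) on each cell, with $\hat b>b$ and with $\omega_l$ the maximum of $\omega$ on that cell. By (8) and $\mathbb E|g_s|\to0$,

$$
\kappa^{-1/2}\,\mathbb E[v_l(L_{s_{l+1}}-L_{s_l})]\le\hat K\sqrt{\omega_l}\;\mathbb E\big[v_l\big(\xi(y_{s_{l+1}})-\xi(y_{s_l})\big)\big]+o(1).
$$

Because $v_l$ is a function of $\xi(y_{s_l})$, the expectation on the right converges to $\mathbb E[v_l(\Lambda_{s_{l+1}}-\Lambda_{s_l})]$, evaluated for the reflected Brownian motion. Let the mesh tend to zero, then $\hat b\downarrow b$ and $h\downarrow0$. Since $\Lambda$ increases only at zero, the limit is $\mathcal I_\omega(y_0)$.

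The lower bound is trivial if $b=0$. Otherwise use Lemma C.1(b), with $\hat b\uparrow b$ and $\omega_l$ the minimum on each cell, discarding cells where $\omega_l=0$.

Finally, (12) follows from $\int\varphi_s(\xi(y))\,dy=(\sigma_++\sigma_-)/2$. ∎

## Appendix D Proof of Theorem 3.1

Fix $k$ and an effective process, and abbreviate $r^\circ=r_k^\circ(z)$. We apply Appendix C conditionally on the initial data, with

$$\alpha=\tau A,\qquad\beta_\pm=\sqrt{\tau/\delta}\;l_\pm.$$

The two definitions of $\Theta$ then agree, and $\sigma_*=\sqrt\tau\,\mathsf s$. These parameters and $z$ are jointly independent of $(r_k^0,\tilde r_k^0)$.

### D.1 Localization and Removal of the Drift

**Lemma D.1.** *Let $\kappa$ be small, and suppose that*

$$0<T\le\kappa^3,\qquad\varepsilon\le\kappa^2,\qquad\tau\sup_{0<t\le T}q(t)\le\kappa^2/2.$$

*Put $\rho=\kappa^{6/5}$ and $\mathcal N=\{|r_k^0-r^\circ|\le3\rho,\ |r^0-\tilde r^0|\le\rho\}$. There are a stopping time $\varsigma\le1$ and a probability $\mathbb P'$, with the same initial law, such that*

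$$(y_s,\tilde y_s)=T^{-1/2}\big(r_k^{T(s\wedge\varsigma)}-r^\circ,\ \tilde r_k^{T(s\wedge\varsigma)}-r^\circ\big)$$

*is a $\kappa$-pair under $\mathbb P'$, conditionally on the initial data. In the exterior, $0\le a_s^{gg}-\tau q(Ts)\le C\rho^2$. Furthermore, $\mathbb P'(\mathcal N,\varsigma<1)\le CT$, and*

$$q(T)=\mathbb E[J^2\Pi_0]+\mathbb E[J^2\mathcal I]+O(\kappa^{12/5}),\tag{13}$$

$$c\varepsilon\le\mathbb E[J^2\Pi_0]\le C\varepsilon,\qquad0\le\mathbb E[J^2\mathcal I]\le C\sqrt{\kappa T}.\tag{14}$$

*Proof.* Restrict $\mathsf b$, $\mathsf M$ and $\Sigma$ to the coordinates $(r_k,\tilde r_k)$, and let $a$ be their bracket density. By (4), $a\succeq\tau\Sigma$ and $\mathsf b$ lies in the range of $\Sigma$. With $\dagger$ denoting the pseudoinverse,

$$\mathbb E[\mathsf b^\top a^\dagger\mathsf b]\le\tau^{-1}\mathbb E[\mathsf b^\top\Sigma^\dagger\mathsf b]\le2C_0/\tau.$$

Let $\mathcal E_t=\int_0^t\mathsf b^\top a^\dagger\mathsf b$. Off $\mathcal N$, set $\varsigma=0$. On $\mathcal N$, let $T\varsigma$ be the first time that $|\mathsf r^t-\mathsf r^0|=\rho$ or $\mathcal E_t=1$, capped at $T$. Since $\rho\ge T^{2/5}$, Markov's inequality and the exponential martingale inequality give

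$$
\mathbb P\Big(\sup_{t\le T}|\mathsf r^t-\mathsf r^0|\ge\rho\ \text{ or }\ \mathcal E_T\ge1\Big)\le\frac{CT^2}{\rho^2}+Ce^{-c\rho^2/T}+CT\le CT.\tag{15}
$$

Also, $\mathbb P(|r^0-\tilde r^0|>\rho)\le C\kappa^3$ and $\mathbb P(\mathcal N)\le C\rho$.

Outside the event in (15) and the event $\{|r^0-\tilde r^0|>\rho\}$, there are two cases.

- On $\mathcal N$, each run's value of $\ell_k$ is $l_\pm+O(\rho)$, according to its side of the kink.
- Off $\mathcal N$, both runs remain on one side, and both values are $\ell_k(r^0;z)+O(\rho)$.

Consequently, $\Sigma(t)=A\mathbf 1\mathbf 1^\top+O(\rho)$ for $t\le T$. Together with (4), this proves (6) and the claim about $a^{gg}$. The same two cases give

$$q(T)=\mathbb Ef+O(\rho^2),\qquad f=J^2|V(\varsigma,y_\varsigma)-V(\varsigma,\tilde y_\varsigma)|,$$

because $f\le Ce^{-c\rho^2/T}$ in the second case.

Let $\mathbb P'$ have density

$$W=\exp\Big(-\int_0^{T\varsigma}(a^\dagger\mathsf b)^\top d\mathsf M-\tfrac12\mathcal E_{T\varsigma}\Big).$$

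Girsanov's theorem applies because $\mathcal E_{T\varsigma}\le1$, and it makes the stopped pair a martingale. Moreover,

$$\mathbb E(\sqrt W-1)^2\le-\mathbb E\log W\le CT.$$

For every nonnegative $f'\le C$, the triangle inequality in $L^2$ therefore gives $|\sqrt{\mathbb E'f'}-\sqrt{\mathbb Ef'}|\le C\sqrt T$. With (15), this bounds $\mathbb P'(\mathcal N,\varsigma<1)$. Since $\mathbb Ef\le C\kappa^2$, it also gives $|\mathbb E'f-\mathbb Ef|\le C\kappa^{5/2}$.

Now $\mathbb E'f=\mathbb E[J^2\Pi]$, and $\mathbb E[e^{-cy_0^2}+e^{-c\tilde y_0^2}]\le C\sqrt T$. Thus (10) and (11) prove (13) and the second part of (14).

Finally,

$$\Pi_0=\int v(0,x)\,\mathbb I\big(r^\circ+\sqrt Tx\text{ lies between }r_k^0\text{ and }\tilde r_k^0\big)\,dx.$$

The midpoint and difference of $r_k^0,\tilde r_k^0$ are independent Gaussians, with standard deviations of order $1$ and $\varepsilon$. A given level therefore lies between them with probability at most $C\varepsilon$, and at least $c\varepsilon$ for levels in a fixed bounded set. This proves the first part of (14). ∎

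**Lemma D.2.** *For small $\varepsilon,t>0$, we have $q(t)\le C(\varepsilon+t^{2/3})$. If also $t^{2/3}\le\varepsilon$, then $q(t)\ge c\varepsilon$.*

*Proof.* Put $\kappa^2=\max\big(\varepsilon,\,t^{2/3},\,2\tau\sup_{0<s\le t}q(s)\big)$. This tends to zero with $\varepsilon$ and $t$, because $\mathbb E|\mathsf r^s-\mathsf r^0|^2\le Cs$ and $r_k^0$ has a bounded density given $z$. Lemma D.1, applied to every $T\le t$, gives

$$\kappa^2\le C\big(\varepsilon+t^{2/3}+\sqrt{\kappa t}+\kappa^{12/5}\big).$$

By Young's inequality, $\kappa^2\le C(\varepsilon+t^{2/3})$. If $t^{2/3}\le\varepsilon$, then (13) and (14) give $q(t)\ge c\varepsilon-C\varepsilon^{6/5}$. ∎

### D.2 The Self-Consistent Equation

For continuous $p:[0,1]\to[0,\infty)$, put

$$\mathcal Tp=\frac\chi\pi\int_0^1\frac{p(s)^{1/4}}{\sqrt{1-s}}\,ds.$$

By (3), the function $p(s)=xs^{2/3}$ has $\mathcal Tp=q_*^{3/4}x^{1/4}$.

**Lemma D.3.** *Consider effective processes indexed by $j$, and times $T_j\to0$ with $\varepsilon_j=O(T_j^{2/3})$. Let $p_j(s)=q_j(T_js)/(\tau T_j)^{2/3}$ for $0<s\le1$.*

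*(a) If $p_j\ge p$, then $\liminf p_j(1)\ge\mathcal Tp$.*

*(b) If $p_j\le p+o(1)$ uniformly and $\varepsilon_j=o(T_j^{2/3})$, then $\limsup p_j(1)\le\mathcal Tp$.*

*Proof.* We omit the index $j$. By Lemma D.2, Lemma D.1 applies with $\kappa=C_1T^{1/3}$ for a large constant $C_1$. Define $\omega\le1$, which does not depend on $j$, by

$$\kappa^2\omega(s)^2=\tau(\tau T)^{2/3}p(s).$$

In case (b), use $p+\zeta$ here and let $\zeta\downarrow0$ at the end. The corresponding inequality for $a^{gg}$ in Proposition C.4 then holds for large $j$.

Substituting $r_k^0=r^\circ+\sqrt Ty_0$ gives

$$\mathbb E[J^2\mathcal I]=\sqrt T\;\bar{\mathbb E}\int_{\mathbb R}J^2\,\mathcal I\,\varphi(r^\circ+\sqrt Ty_0)\,dy_0,$$

where $\bar{\mathbb E}$ averages over $z$, $N$ and the other entries of $r^0$. For fixed values of these variables and of $y_0$, the event $\mathcal N$ eventually holds, and $\tilde y_0-y_0=O(\varepsilon/\sqrt T)\to0$.

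The same substitution in $\mathbb P'(\mathcal N,\varsigma<1)\le CT$ gives

$$\bar{\mathbb E}\int\mathbb I(\mathcal N)\,\mathbb P'(\varsigma<1\mid\text{initial data})\,\varphi(r^\circ+\sqrt Ty_0)\,dy_0\le C\sqrt T.$$

Hence every subsequence has a further subsequence along which this conditional probability tends to zero almost everywhere. Proposition C.4 applies along it, and (11) dominates $\mathcal I/\sqrt\kappa$ by $Ce^{-cy_0^2}$.

By Fatou's lemma or its reverse, and by (12), $\mathbb E[J^2\mathcal I]$ is bounded in the required direction, up to $o(T^{2/3})$, by

$$
\sqrt{\kappa T}\;\mathbb E[J^2\varphi(r^\circ)K]\int_0^1\sqrt{\frac{\omega(s)}{2\pi(1-s)}}\,ds=(\tau T)^{2/3}\,\mathcal Tp.
$$

The equality uses $K=\tau^{1/4}\sqrt{2\Theta\mathsf s/\pi}$. Now apply (13) and (14). ∎

**Proposition D.4.** *Uniformly over effective processes with $\varepsilon>0$,*

$$\frac{q(t)}{(\tau t)^{2/3}}\to q_*\qquad\text{as }t\to0\text{ and }\varepsilon/t^{2/3}\to0.$$

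*Proof.* *Upper bound.* Let $\bar q$ be the upper limit in this regime, which is finite by Lemma D.2. Along a sequence attaining it, $p_j(s)\le\bar q\,s^{2/3}+o(1)$ uniformly. Indeed, this follows from the definition of $\bar q$ for $s$ bounded away from zero, and from Lemma D.2 for small $s$. Lemma D.3(b) gives $\bar q\le q_*^{3/4}\bar q^{1/4}$, so $\bar q\le q_*$.

*Lower bound.* Fix $x\in(0,q_*)$. We show that $q(t)\ge x(\tau t)^{2/3}$ for all sufficiently small $\varepsilon$ and $t$. Otherwise, there are effective processes with $\varepsilon_j\to0$ and

$$t_j=\inf\{t>0:q_j(t)<x(\tau t)^{2/3}\}\to0.$$

Lemma D.2 gives $t_j\ge c\,\varepsilon_j^{3/2}>0$. Choose $T_j\in[t_j,(1+1/j)t_j]$ with $p_j(1)<x$.

For any continuous cutoff $0\le\phi\le1$ vanishing near $1$, we eventually have $p_j(s)\ge xs^{2/3}\phi(s)$. Apply Lemma D.3(a) and let $\phi\uparrow1$. This gives $x\ge q_*^{3/4}x^{1/4}$, contradicting $x<q_*$. ∎

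### D.3 Conclusion

By Proposition D.4 and Lemma D.2,

$$\tau\int_0^tq(s)\,ds=(1+o(1))\,\tfrac35q_*(\tau t)^{5/3}\qquad(t\to0),$$

uniformly over effective processes with $0<\varepsilon\le t$. Lemma B.3 transfers this estimate to $\tau\int_0^tq_n$, with probability tending to one. Also,

$$\Delta_k(0)\to2-2\sqrt{1-\varepsilon^2}\le2t^2=o(t^{5/3}).$$

Lemma B.2 with $s=0$ proves part (a). For part (b), apply (a) at a small time $s\le t$ and then use the lower bound of Lemma B.2. ∎

## Appendix E Proofs of the Consequences

### E.1 Proof of Corollary 3.2

By strong uniqueness, $\|\theta^t-\Psi_n(\theta^0)\|_F$ and $\|\tilde\theta^t-\Psi_n(\tilde\theta^0)\|_F$ have the same law. By Theorem 3.1(b) and stability, their sum is at least $\sqrt d\,(\sqrt{c_t}-o(1))$ with probability $1-o(1)$, as $n\to\infty$ and then $\varepsilon\to0$. Squaring and taking expectations gives the bound.

It remains to prove that the Euler scheme is stable. Here constants may depend on the step lengths. Fix $k$, and let $\pi_j(\rho)$ be the upper limit in $n$ of the expected fraction of samples within $\rho$ of the $k$th kink after $j$ steps. Then $\pi_0(\rho)\le C\rho$.

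Given the past, each prediction has a Gaussian increment. If $n^{-1}\sum_i\ell_k^{(n)}(r_i;z_i)^2\ge\rho$, Lemma B.1 shows that all but $o(n)$ of these increments have variance at least $c\rho$. Otherwise, their expected mean square is at most $C\rho$. For $\rho\le1$, the two cases give

$$\pi_{j+1}(\rho)\le\pi_j(2\rho^{1/4})+C\sqrt\rho.$$

Hence $\pi_j(0+)=0$ for every $j$ and $k$.

Let $\Delta^j$ be the mean squared distance between the two Euler iterates. For large $n$, the mean squared difference of their gradients is at most $C\Delta^j/\rho^2$ plus $C$ times the fraction of samples within $2\rho$ of some kink. The conditional mean of $\Delta^{j+1}$ is at most $2\Delta^j$ plus a constant times this quantity. Stability follows by induction, taking $n\to\infty$, $\varepsilon\to0$ and $\rho\to0$ in that order. ∎

### E.2 Proof of Proposition 4.1

Let $D_j$ be the difference of the iterates and $i_j$ the sampled index. Put $u_j=x_{i_j}^\top D_j$, and let $\eta_j\in\{0,\pm2\}$ be the difference of the residual signs. Then $\eta_ju_j\ge0$, and

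$$\|D_{j+1}\|^2-\|D_j\|^2=-2\tau\eta_ju_j+\tau^2\eta_j^2\|x_{i_j}\|^2.$$

With probability tending to one, $\frac12\le\|x_i\|^2\le2$ for all $i$. On this event,

$$\frac{\tau^2}4\eta_j^2-\min(4u_j^2,\,4\tau|u_j|)\le\|D_{j+1}\|^2-\|D_j\|^2\le2\tau^2\eta_j^2.$$

In particular, $\hat\Delta(t)\le\hat\Delta(0)+Ct$. Given the data and the past, the minimum above has first and second moments at most $C\hat\Delta$, since $\|X\|_2\le C$.

To estimate $\sum_j\eta_j^2$, use the filtration that reveals each sample when it is first drawn. At time $t$, a sample is a repeat with probability at most $Ct$. For a new sample, $\eta_j\ne0$ with probability $1/\pi$ times the angle between $((\theta^j-\theta^*)/\sqrt d,\,1)$ and the corresponding vector for the second run.

These vectors stay bounded with probability tending to one. Indeed, $\|\theta^j-\theta^0\|^2\le\tau^2\|X\|_2^2\sum_iN_i^2\le Cd$, where $N_i$ counts the uses of sample $i$. The angle is therefore comparable to $\sqrt{\hat\Delta}$.

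By Doob's inequality, the partial sums of $\eta_j^2$ and of the minimum differ from their compensators by $O_{\mathbb P}(\sqrt d)$. Thus every subsequential limit of $\hat\Delta$ is Lipschitz and satisfies, for almost every small $t$,

$$c\sqrt{\hat\Delta}-C\hat\Delta\le\hat\Delta'\le C\big(\sqrt{\hat\Delta}+t\big),\qquad\varepsilon^2\le\hat\Delta(0)\le2\varepsilon^2.$$

For small $\varepsilon$ and $t$, the first inequality gives $(\sqrt{\hat\Delta})'\ge c$, and the second gives $\big(\sqrt{\hat\Delta+t^2}\big)'\le C$. Integrating proves the proposition. ∎
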